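# Theory Revision with Queries: Horn Sentences at Logarithmic Cost in the Number of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

To revise a theory is to identify an unknown target formula that differs from a given formula by a few syntactic edits. Goldsmith, Sloan, Szörényi and Turán showed that a Horn sentence with $m$ clauses that needs $e$ deletions can be revised with $O(em^3+m^4)$ membership and equivalence queries. We show that the query complexity of this problem is $\Theta(e\log m)$. The upper bound uses Horn hypotheses but is not computationally efficient, so we also give two polynomial-time algorithms. One uses Horn hypotheses and $O(em)$ queries. The other uses threshold circuits as hypotheses and $O(e^2\log m)$ queries. The second extends to revisions that also add literals and clauses, where it makes $O(e^2\log(mn))$ queries for $n$ variables.

## 1 Introduction

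A large rule base is seldom wrong everywhere. Usually a few rules are faulty, and the difficulty is that nobody knows which. If an expert must answer questions to guide the repair, we would like the number of questions to reflect the amount of damage. Thousands of correct rules should add little to it.

Theory revision with queries makes this wish precise. The learner holds an *initial theory* and must identify a *target* at small *revision distance* $e$ from it, using membership and equivalence queries. Goldsmith, Sloan, Szörényi and Turán [6] call an algorithm efficient if its query complexity is polynomial in $e$ and polylogarithmic in both the number $n$ of variables and the size of the initial theory.

Their main result on Horn sentences [6, Theorem 15] is that $O(em^3+m^4)$ queries suffice when the edits are deletions, where $m$ is the number of initial clauses. This bound does not depend on $n$, but it charges $m^4$ queries for a single error. We show that the dependence on $m$ can be made logarithmic, even in polynomial time.

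### 1.1 Results

Let $k\le\min(e,m)$ be the number of clauses that need editing. Our bounds for the deletions-only model are as follows. None depends on $n$, and no algorithm needs to know $e$ or $k$.

| Result | Queries | Hypotheses | Time |
|---|---|---|---|
| [6, Theorem 15] | $O(em^3+m^4)$ | Horn | polynomial |
| Theorem 13(b) | $O(k(e+m))\subseteq O(em)$ | Horn | polynomial |
| Theorem 13(a) | $O(k(e+k\log m))\subseteq O(e^2\log m)$ | threshold circuits | polynomial |
| Theorem 5 | $O(e^2\log m)$ | Horn, polynomial size | unrestricted |
| Theorem 3 | $O(e\log m)$ | Horn | unrestricted |
| Theorem 6 | $\Omega(e\log m)$ | arbitrary | unrestricted |

Theorems 3 and 6 determine the query complexity up to a constant factor for all $e\ge1$ and $m\ge2$. Theorem 13(a), the main technical contribution, comes within a factor $O(k)$ of it in polynomial time. Theorem 13(b) saves a factor of at least order $m^2$ over [6] while keeping both polynomial time and Horn hypotheses. We do not obtain polynomial time, Horn hypotheses and logarithmic dependence on $m$ in a single algorithm.

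### 1.2 Overview of this Paper

Section 2 reviews earlier work, and Section 3 gives definitions. Section 4 determines the query complexity. The polynomial-time algorithms are in Section 5, and Section 6 treats additions.

## 2 Previous Work

Measuring revision by syntactic distance goes back to Mooney [13]. The closest work to ours is [6], and we know of no published improvement of its Horn bound. That paper also proves an $\Omega(m)$ lower bound for $e=1$ [6, Theorem 16]. The lower bound applies when hypotheses must be Horn sentences made from initial heads and subsets of initial bodies. Our logarithmic bounds use hypotheses outside this class.

Goldsmith and Sloan [5] allow additions as well as deletions for two subclasses: depth-1 acyclic sentences, and definite sentences with unique heads. Their bounds are polynomial in $m$.

With arbitrary hypotheses and unlimited time, the halving algorithm [1, 10] needs $O(e\log(mn))$ queries. Section 4 removes the dependence on $n$ and makes the hypotheses Horn. It combines known techniques:

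- weighted copies of a learner that split after a mistake, as in Auer and Long [4];
- the replacement of a majority hypothesis by membership queries and a legal hypothesis, as in Hegedüs [8] and Hellerstein et al. [9];
- the implication basis of Guigues and Duquenne [7], analyzed through pairwise intersections as in the Horn certificates of Arias et al. [3].

Our lower bound adapts the binary addressing used for read-once formulas in [6, Theorem 25].

Section 5 takes from Angluin, Frazier and Pitt [2] an ordered list of negative examples that are refined by intersection. Intersecting examples with initial bodies comes from [6]. We also use Littlestone's Winnow [10] and the weighted majority algorithm of Littlestone and Warmuth [11]. Initializing Winnow from the initial theory, as we do in Section 6, is an idea of Sloan, Szörényi and Turán [14]. What is new is the mechanism of anchors and audits, which lets these on-line learners work inside the ordered list.

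## 3 Preliminaries

An *instance* is a subset of the variable set $X$, namely the set of true variables. A Horn clause $C$ is written $\mathrm{body}(C)\to\mathrm{head}(C)$, with head $\mathbf F$ if it has no positive literal. We also regard a clause as a set of literals. An instance $x$ *covers* $C$ if $\mathrm{body}(C)\subseteq x$, and *falsifies* $C$ if in addition $\mathrm{head}(C)\notin x$. A *meta-clause* is a conjunction of clauses with a common body. Logarithms are to base 2, and $m,n\ge2$.

An instance is *positive* if it satisfies the target $\psi$, and *negative* otherwise. The query $\mathrm{MQ}(x)$ returns $\psi(x)$. The query $\mathrm{EQ}(g)$ returns "Correct" if $g\equiv\psi$, which ends the learning process, and otherwise returns an instance on which $g$ and $\psi$ differ.

Let $V(x)$ be the set of target clauses that $x$ falsifies. We say that $y$ *avoids* $x$ if $y$ covers no clause of $V(x)$. It is convenient to treat $\top=X\cup\{\mathbf F\}$ as a formal positive instance. It is never queried.

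**Proposition 1** *The set $V(x\cap y)$ consists of the clauses of $V(x)$ covered by $y$ and the clauses of $V(y)$ covered by $x$. Consequently:*

*(a) If $x\cap y$ is positive, then $y$ avoids $x$.*

*(b) $V(x\cap y)\subseteq V(x)\cup V(y)$. In particular, $V(x\cap y)\subseteq V(x)$ if $y$ is positive.*

*(c) If $y$ avoids $x$ and $x'$, then every subset of $y$ avoids $x$, $x'$ and $x\cap x'$.*

**Proof.** The instance $x\cap y$ covers a clause exactly when both $x$ and $y$ do. It lacks the head exactly when at least one of them does. □

The same argument applies to any Horn sentence, so the models of a Horn sentence are closed under intersection. It is well known that, conversely, every intersection-closed set of instances is defined by a Horn sentence.

### 3.1 Theory Revision Definitions

The initial theory is $\varphi=C_1\wedge\dots\wedge C_m$. In the *deletions-only model* of [6], a revision operator fixes one occurrence of a variable to a constant. This deletes either one literal, possibly a head, or one whole clause. In the *general model* one may also add a literal to a clause, provided it stays Horn, or create a clause at a cost of one plus its length. The *revision distance* $e$ is the least cost of a revision of $\varphi$ that is equivalent to the target. We assume $e\ge1$, since the query $\mathrm{EQ}(\varphi)$ settles the case $e=0$.

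For the analysis, fix a cheapest revision, and let $k\le e$ be the number of clauses it modifies, deletes or creates. Write
$$\psi=\psi_0\wedge N,$$
where $\psi_0$ consists of the untouched clauses and $N$ of the modified or created ones. Then $|N|\le k$, and at most $k$ clauses of $\varphi$ lie outside $\psi_0$. Let $e_C\ge1$ be the cost spent on $C\in N$, so that $\sum_{C\in N}e_C\le e$.

All our algorithms keep a sentence $\Gamma$, initially $\varphi$. A clause is removed from $\Gamma$ only when a positive example falsifies it. Thus $\Gamma$ always contains every clause of $\varphi$ implied by the target, and in particular it contains $\psi_0$. At most $k$ clauses are ever removed.

## 4 Revising Horn Sentences with Optimally Few Queries

In this section we work in the deletions-only model and ignore running time. Once the target function is known, a cheapest revision can be found by exhaustive search with no further queries.

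### 4.1 Overview of algorithm

A *candidate* consists of a set $I\subseteq\{1,\dots,m\}$ and a clause $D_i\subseteq C_i$ for each $i\in I$. It *rejects* $x$ if $x$ falsifies one of its clauses. The algorithm keeps a weighted collection of candidates, starting with the empty candidate at weight 1. Let $W$ be the total weight, and let $r(x)$ be the fraction of the weight that rejects $x$. A candidate that rejects $x\cap y$ rejects $x$ or $y$, so
$$r(x\cap y)\le r(x)+r(y).\tag{1}$$

**Algorithm 1** VoteRevise, with a parameter $0<\varepsilon\le1/3$. Repeat the following until an equivalence query is answered "Correct".

1. If some model $x$ of $\Gamma$ has $\varepsilon\le r(x)\le1-\varepsilon$, ask $\mathrm{MQ}(x)$. Otherwise, ask an equivalence query for $L=\{y\models\Gamma: r(y)<\varepsilon\}$, and let $x$ be the counterexample.
2. If $x$ is positive, remove from $\Gamma$ the clauses it falsifies, and discard the candidates that reject it.
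3. If $x$ is negative, replace each candidate that does not reject $x$ by $m$ children, each with $1/(2m)$ of its weight. To form child $i$, put $i$ into $I$, with $D_i=C_i$ if it was not there. Then delete from $D_i$ all literals that are true under $x$.

Whenever $L$ is queried, it is a Horn hypothesis. Indeed, if $x,y\in L$, then $x\cap y$ satisfies $\Gamma$, and $r(x\cap y)<2\varepsilon\le1-\varepsilon$ by (1). No model of $\Gamma$ has its value of $r$ in $[\varepsilon,1-\varepsilon]$, so $x\cap y\in L$.

### 4.2 Correctness

Call a candidate *sound* if, for each $i\in I$, the revision shortens $C_i$ to a clause $C_i^*\in N$ with $C_i^*\subseteq D_i$. A sound candidate has $|I|\le e$, and its *size* $\sum_{i\in I}|C_i\setminus D_i|$ is at most $e$.

**Lemma 2** *There is always a sound candidate of weight at least $(2m)^{-e}$.*

**Proof.** We show by induction that some sound candidate has weight at least $(2m)^{-\text{size}}$. This holds initially, and a sound candidate never rejects a positive example.

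Suppose that this candidate is replaced because of a negative example $x$. Every negative example used by the algorithm satisfies $\Gamma$, so $x$ falsifies some $C_i^*\in N$. None of the literals of $C_i^*$ is true under $x$, and hence child $i$ is sound. If $i\in I$, then $x$ satisfies $D_i$. If $i\notin I$, then $x$ satisfies $C_i$, which is implied by the target and so belongs to $\Gamma$. In either case child $i$ has larger size than its parent. □

**Theorem 3** *A Horn sentence with $m$ clauses that needs $e$ deletions can be revised with at most $6e\ln(2m)+e+1$ queries, using Horn hypotheses.*

**Proof.** The weight $W$ never increases. At most $e$ examples are positive and falsify $\Gamma$. Every other positive example has $r(x)\ge\varepsilon$, and so multiplies $W$ by at most $1-\varepsilon$. Every negative example has $r(x)\le1-\varepsilon$, and so multiplies $W$ by at most $1-\varepsilon/2$. By Lemma 2, there are at most $(2/\varepsilon)\,e\ln(2m)$ examples of the last two kinds. Take $\varepsilon=1/3$. □

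### 4.3 Keeping the hypotheses small

The sentence for $L$ might be very long. A smaller value of $\varepsilon$ prevents this.

**Lemma 4** *Suppose that every candidate has at most $E$ clauses and that $\varepsilon=1/(3E)$. Whenever $L$ is queried, it is defined by $\Gamma$ together with fewer than $2E$ meta-clauses.*

**Proof.** Let $\mathrm{cl}(x)$ be the intersection of the members of $L$ that contain $x$, or $\top$ if there are none. Start with the sentence $\Gamma$. While the sentence has a model outside $L$, choose an inclusion-minimal such model $x_j$, and add the meta-clause with body $x_j$ and heads $\mathrm{cl}(x_j)\setminus x_j$. This excludes $x_j$ and no member of $L$. Note that $r(x_j)>1-\varepsilon$.

For $i<j$ there is an instance $z_{ij}\in L$ with $x_i\cap x_j\subseteq z_{ij}\subseteq x_j$. If $x_i\subseteq x_j$, take $\mathrm{cl}(x_i)$, which is contained in $x_j$ because $x_j$ satisfies the $i$th meta-clause. Otherwise take $x_i\cap x_j$. This is a proper subset of $x_i$ and a model of the sentence from which $x_i$ was chosen, so it lies in $L$ by minimality. Any clause falsified by both $x_i$ and $x_j$ is falsified by $z_{ij}$.

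Suppose that $x_1,\dots,x_{2E}$ are all chosen. If a candidate rejects $u$ of them, then at least $u-E$ pairs falsify a common clause of that candidate. It therefore rejects $z_{ij}$ for at least $u-E$ pairs $(i,j)$. Averaging over the candidates gives
$$2E(1-\varepsilon)-E<\binom{2E}{2}\varepsilon .$$
This says that $1<(2E+1)\varepsilon$, which is false. □

**Theorem 5** *The revision can be done with $O(e^2\log m)$ queries, where each hypothesis consists of clauses of $\varphi$ and fewer than $4e$ further meta-clauses.*

**Proof.** For $E=1,2,4,\dots$, run VoteRevise with $\varepsilon=1/(3E)$, discarding candidates that have more than $E$ clauses. Abandon the run when $W<(2m)^{-E}$, and carry $\Gamma$ over to the next run. Each run makes $O(E^2\log m)$ queries, apart from those that shrink $\Gamma$, of which there are at most $e$ overall. Once $E\ge e$, no sound candidate is discarded, so by Lemma 2 the run is not abandoned. Hence $E<2e$ throughout, and Lemma 4 bounds the size of the hypotheses. □

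### 4.4 A matching lower bound

Maass and Turán [12] proved that learning a finite class of VC-dimension $d$ requires $\Omega(d)$ membership and equivalence queries, even with arbitrary hypotheses.

**Theorem 6** *For every $e\ge1$ and $m\ge2$, there is a Horn sentence with $m$ clauses whose revisions at distance at most $e$ require $\Omega(e\log m)$ queries, even with arbitrary hypotheses.*

**Proof.** Let
$$\varphi=\bigwedge_{i=0}^{m-1}(v_i\,u_1u_2\cdots u_e\to\mathbf F),$$
and let $t=\lfloor\log m\rfloor$. For $1\le j\le e$ and $1\le\ell\le t$, let $z_{j,\ell}$ contain every $u$-variable except $u_j$, together with those $v_i$ for which bit $\ell$ of $i$ is 1.

Given $t$-bit numbers $i_1,\dots,i_e$, delete $u_j$ from clause $i_j$ for each $j$. The only clause that $z_{j,\ell}$ can now falsify is clause $i_j$, and it does so exactly when bit $\ell$ of $i_j$ is 1. The $et$ instances $z_{j,\ell}$ are therefore shattered. □

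## 5 Revising Horn Sentences in Polynomial Time

### 5.1 Overview of algorithm

We cannot afford a query for each initial body. Instead, membership queries will sort the examples into at most $k$ *records*. Within a record, an on-line learner works out which initial clause is being revised, and this costs no additional queries.

The difficulty is that intersection can change the target clause that an example falsifies. Earlier training data may then become false. Each record therefore keeps a checkpoint and periodically audits its data. A failed audit will always yield a new record, so it can happen at most $k$ times.

#### 5.1.1 Predicting bodies

A *log* $\Lambda$ is a sequence of entries $(z,b)$, where $z$ is an instance and $b\in\{0,1\}$. We speak of 0-entries and 1-entries. A *predictor* $P$ assigns to every log a Boolean function $P_\Lambda$, computable in time polynomial in $m$, $n$ and $|\Lambda|$.

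A log is a *mistake log* if each entry $(z,b)$ satisfies $P_{\Lambda'}(z)\ne b$, where $\Lambda'$ is the part of the log before that entry. It is *truthful for* a clause $C$ if, in every entry, $b=1$ exactly when $z$ covers $C$. We say that $P$ has *bounds* $M_1(C)$ and $M_0$ if, for each $C\in N$, every mistake log truthful for $C$ has at most $M_1(C)$ 1-entries and at most $M_0$ 0-entries.

For the deletions-only model we use $m$ experts. Let $B_i(\Lambda)$ be the intersection of $\mathrm{body}(C_i)$ with the instances in all 1-entries of $\Lambda$. Expert $i$ predicts 1 on $z$ if $B_i(\Lambda)\subseteq z$. Its errors are counted along the log, each entry being predicted from the preceding ones. We combine the experts in two ways.

- The *majority predictor* gives weight $2^{-j}$ to an expert with $j$ errors. It predicts 1 if experts holding at least half the weight do so.
- The *union predictor* calls an expert *qualified* if it has never erred on a 0-entry. It predicts 1 if some qualified expert does so.

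**Lemma 7** *In the deletions-only model, the majority predictor has bounds $M_1(C)=O(e_C+\log m)$ and $M_0=O(e+\log m)$. The union predictor has bounds $M_1(C)=e_C$ and $M_0=m$.*

**Proof.** Let $C$ come from $C_i$, and let $\Lambda$ be a mistake log truthful for $C$. Then $\mathrm{body}(C)\subseteq B_i(\Lambda')$ for every prefix $\Lambda'$, so expert $i$ never errs on a 0-entry. Each of its errors on a 1-entry removes from $B_i$ a variable of $\mathrm{body}(C_i)\setminus\mathrm{body}(C)$. It thus makes at most $e_C$ errors.

For the majority predictor, each entry multiplies the total weight by at most $3/4$. Hence $2^{-e_C}\le m(3/4)^{|\Lambda|}$. For the union predictor, each 1-entry is an error of expert $i$, and each 0-entry disqualifies an expert. □

#### 5.1.2 Records and hypotheses

The algorithm keeps an ordered list of records. A record $R$ has three instances $s\subseteq a\subseteq q$ and a log $\Lambda$:

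- the *core* $s$ is the working negative example;
- the *anchor* $a$ is the negative example at the last checkpoint;
- the *roof* $q$ is a positive instance containing the heads still under consideration.

A prefix $\Lambda_0$ of the log is *committed*, and the remaining entries are *pending*. The record $\mathrm{New}(y)$ has $s=a=y$, $q=\top$ and an empty log.

Let $H\subseteq X\cup\{\mathbf F\}$ be a known set containing the heads of all clauses of $N$. Each $h\in H$ has a weight $w(h)$, shared by all records and initially equal to a parameter $w_0\in(0,1]$. Write $w(Y)=\sum_{h\in Y\cap H}w(h)$. A record *fires* on $z$ if
$$P_\Lambda(z)=1\quad\text{and}\quad w(q\setminus z)\ge1 .$$
The hypothesis $g$ accepts $z$ if $z$ satisfies $\Gamma$ and no record fires on it. In the pseudocode, $s,a,q,\Lambda,\Lambda_0$ belong to $R$.

**Algorithm 2** AuditRevise.

```
Γ = φ; the list of records is empty
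while (z = EQ(g)) ≠ "Correct" do
  if g(z) = 0 then                                {z is positive}
P1   if z falsifies Γ, remove from Γ the clauses it falsifies
     else let R be a record that fires on z
P2      if MQ(a∩z) = 1 then Log(R, z, 0)
P3      else if MQ(s∩z) = 0 then s = s∩z; a = a∩z; q = q∩z
P4      else Split(R, z)
  else                                            {z is negative}
     let R be the first record with MQ(q∩z) = 0 and MQ(a∩z) = 0
N1   if there is none, append New(z) to the list
N2   else if P_Λ(z) = 1 then double w(h) for all h in H∩(q\z)
N3   else if MQ(s∩z) = 0 then s = s∩z; Log(R, z, 1)
N4   else Split(R, z)
```

**Algorithm 3** The subroutines.

```
Log(R, z, b):
   append (z, b) to Λ; its price is 1 if b = 0,
      and the current number of records if b = 1
   if the total price of the pending entries of R is at least
      the number of 0-entries in Λ0, then Audit(R)

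Audit(R):
   if MQ(s∩p) = 0 for some entry (p, 0) of Λ then
      insert New(s∩p) immediately before R, for one such p
      s = a; Λ = Λ0; return failure
   else
      a = s; Λ0 = Λ; return success

Split(R, z):
   y = a∩z
   if Audit(R) succeeds, insert New(y) immediately before R
```

The price of an entry reflects the number of queries spent on obtaining it. An audit is postponed until the pending entries can pay for it.

### 5.2 An example run of AuditRevise

Use the union predictor with $w_0=1$ and $H=\{x_3,\mathbf F\}$, and let
$$\varphi=(x_1x_2\to x_3)\wedge(x_3x_4x_5\to\mathbf F),\qquad \psi=(x_1\to x_3)\wedge(x_3x_4\to\mathbf F).$$
We write instances as bit vectors. The "bodies" of a record are those of its qualified experts.

| Round | Counterexample | Step | Effect |
|---|---|---|---|
| 1 | 11110 | N1 | Record $R$ is created, with bodies $x_1x_2$ and $x_3x_4x_5$. |
| 2 | 11100 | P2 | $R$ drops the body $x_1x_2$, and the entry is committed. |
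| 3 | 10000 | N3 | The audit fails, since $\mathrm{MQ}(10000\cap11100)=0$. Record $R$ is rolled back, and $R'=\mathrm{New}(10000)$ is inserted before it. |
| 4 | 10000 | N3 | The bodies of $R'$ become $x_1$ and $\emptyset$. |
| 5 | 00000 | P2 | $R'$ drops the empty body. |
| 6 | 10100 | P3 | The roof of $R'$ shrinks, leaving $x_1\to x_3$. |
| 7 | 00110 | N3 | $R'$ is passed over, and $R$ now gives $x_3x_4\to\mathbf F$. |

The next query is answered "Correct". In round 3, the core of $R$ switched from the second target clause to the first. The expert needed for the first clause had already been dropped from $R$, and the audit detected this.

### 5.3 Correctness and query complexity

The algorithm stops only at a correct hypothesis, so it remains to bound the number of queries. We fix a predictor with bounds $M_1(C)$ and $M_0$. Lemmas 8–12 hold in both revision models.

**Lemma 8** *The following statements hold before and after every round and every audit.*

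*(I1) In each record, $s\subseteq a\subseteq q$, the roof $q$ is positive, and $V(s)$ and $V(a)$ are nonempty subsets of $N$.*

*(I2) The anchor of each record avoids the core and the anchor of every later record.*

*(I3) Each log is a mistake log. The instances in its 1-entries contain $s$, and those in its committed 1-entries contain $a$. The instances in its 0-entries are positive and avoid $a$.*

**Proof.** Every counterexample satisfies $\psi_0$: either it is positive, or it is accepted by $g$ and so satisfies $\Gamma$. Cores and anchors are intersections of counterexamples, so they falsify only clauses of $N$. Each new value of a core or anchor is known to be negative when it is assigned. Roofs are intersections of positive instances, and every step preserves $s\subseteq a\subseteq q$. This proves (I1).

For (I2) and (I3) we use the following observation about the counterexample $z$.

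$(*)$ *The anchor of every record before $R$ avoids $z$. In step N1 this holds for all records.*

If $z$ is positive, this is trivial. Otherwise, a record is passed over only if $q\cap z$ or $a\cap z$ is positive. Since $a\subseteq q$, the observation follows from Proposition 1(a) and (c).

We now go through the changes that can be made to the records.

*Step N1.* Statement (I2) for the new record is $(*)$.

*Step P2.* The positive instance $z$ avoids $a$, because $a\cap z$ is positive. The record fired, so $P_\Lambda(z)=1$ and the new entry is a mistake.

*Step P3.* The sets $s$ and $a$ can only shrink. By Proposition 1(b), so can $V(s)$ and $V(a)$. This preserves (I2) and (I3).

*Step N3.* Earlier anchors avoid $s$ by (I2) and avoid $z$ by $(*)$, so they avoid $s\cap z$. The new core is contained in $z$. Since $P_\Lambda(z)=0$, the new entry is a mistake.

*A successful audit.* The anchor is replaced by its subset $s$, which earlier anchors already avoid. The instances in all 1-entries contain $s$. Those in all 0-entries avoid $s$, by the queries just asked.

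*A failed audit.* Resetting $s$ to $a$ and $\Lambda$ to $\Lambda_0$ preserves the invariants. Consider the inserted instance $y=s\cap p$, formed from the old core. Earlier anchors avoid $y$, because $p$ is positive and so $V(y)\subseteq V(s)$. Since $y\subseteq a$, it avoids the cores and anchors of all records after $R$. Finally, $y\subseteq p$ and $p$ avoids $a$. So $y$ avoids $a$, which is now both the core and the anchor of $R$.

*An insertion by Split.* Here $y=a\cap z$ is formed from the old anchor. Earlier anchors avoid $y$, by (I2) and $(*)$. Since $y$ is contained in the old anchor, it avoids the cores and anchors of all records after $R$. Split is called only when $s\cap z$ is positive, so $z$ avoids $s$, and hence so does $y$. After the successful audit, $s$ is both the core and the anchor of $R$. □

**Corollary 9** *At most $k$ records are created. Each committed log has at most $M_0$ 0-entries, and the committed logs together have at most $\sum_{C\in N}M_1(C)$ 1-entries.*

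**Proof.** An anchor covers every clause it falsifies. By (I1) and (I2), the sets $V(a)$ of different records are therefore disjoint nonempty subsets of $N$. Records are never removed, which proves the first claim.

Choose one clause $C\in V(a)$ for each record. These clauses are distinct. By (I3), the committed log of the record is a mistake log truthful for $C$, so the bounds of the predictor apply. □

Every failed audit, and every round of type N1, P4 or N4, creates a record. So there are at most $k$ failed audits and at most $k$ such rounds.

**Lemma 10** *The rounds of types P2 and N3, together with all audits, use*
$$O\Big(k\Big(\sum_{C\in N}M_1(C)+M_0+k\Big)\Big)$$
*queries.*

**Proof.** Consider any finite initial part of the run. Every price is at most $k$. Between rounds, the pending price of a record is either zero or less than the number of its committed 0-entries. By Corollary 9, the pending price therefore never exceeds $M_0+k$.

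Each entry made so far is committed, pending, or was discarded by a failed audit.

- The committed entries have total price at most $k\sum_C M_1(C)+kM_0$, by Corollary 9.
- The pending entries have total price at most $k(M_0+k)$.
- The discarded entries also have total price at most $k(M_0+k)$, since at most $k$ audits fail.

Thus the total price $\Pi$ of all entries is within the claimed bound.

Apart from its audit, a P2 round uses two queries. An N3 round uses at most $2t+2\le4t$ queries, where $t$ is the current number of records. Together these rounds use at most $4\Pi$ queries.

An audit asks at most one query for each 0-entry. When it is called by Log, the committed 0-entries number at most the pending price, and so do the pending 0-entries. Each entry is pending during at most one audit, so these audits use at most $2\Pi$ queries. Split calls at most $k$ further audits, each using at most $2M_0+k$ queries. □

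**Lemma 11** *Let $\lambda=\lceil\log(1/w_0)\rceil$. There are at most $k\lambda$ rounds of type N2, and at most $k(|H|w_0+k\lambda)$ rounds of type P3.*

**Proof.** In an N2 round, $P_\Lambda(z)=1$ but $R$ does not fire, so $w(q\setminus z)<1$. Also, $q\cap z$ is negative while $q$ is positive. By Proposition 1, $q$ covers some clause $C\in V(z)\subseteq N$. Since $q$ satisfies $C$, we have $\mathrm{head}(C)\in q\setminus z$.

The round therefore doubles the weight of a head of $N$, and that weight was less than 1. Weights never decrease, so this happens at most $\lambda$ times for each of at most $k$ heads. Each N2 round adds less than 1 to the total weight, which is thus always at most $|H|w_0+k\lambda$.

A P3 round removes from the roof of $R$ a set of weight at least 1. The sets removed from one roof are disjoint, and their weights never decrease afterwards. Hence each record undergoes at most $|H|w_0+k\lambda$ such rounds. □

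**Lemma 12** *AuditRevise identifies the target using*
$$O\Big(k\Big(\sum_{C\in N}M_1(C)+M_0+|H|w_0+k\lambda+k\Big)\Big)$$
*queries. Its running time is polynomial in this number, $m$ and $n$.*

**Proof.** Lemma 10 accounts for the P2 and N3 rounds and for all audits. Excluding audits, a round with a positive counterexample uses $O(1)$ queries, and one with a negative counterexample uses $O(k)$. There are at most $k$ rounds of type P1, and at most $k$ of types N1, P4 and N4 together. Lemma 11 counts the remaining rounds. Each round consists of set operations, weight updates and evaluations of the predictor, so the time bound follows. □

**Theorem 13** *Suppose that a Horn sentence with $m$ clauses needs $e$ deletions, affecting $k$ clauses. It can be revised by a deterministic polynomial-time algorithm with either of the following guarantees.*

*(a) The algorithm makes $O(k(e+k\log m))$ queries, and its hypotheses are threshold circuits of constant depth and polynomial size.*

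*(b) The algorithm makes $O(k(e+m))$ queries, and its hypotheses are Horn sentences.*

**Proof.** Let $H$ consist of $\mathbf F$ and the heads of $\varphi$, so that $|H|\le m+1$.

For (a), use the majority predictor and $w_0=1/|H|$. By Lemma 7, both $\sum_C M_1(C)$ and $M_0$ are $O(e+k\log m)$. Also $|H|w_0=1$ and $\lambda=O(\log m)$, so Lemma 12 gives the bound. Each record tests a threshold of conjunctions and a threshold of literals, so $g$ has the stated form.

For (b), use the union predictor and $w_0=1$. Then $\sum_C M_1(C)\le e$, $M_0=m$ and $\lambda=0$, and Lemma 12 gives the bound. By Lemma 11, all head weights stay equal to 1. A record thus fires on $z$ exactly when $z$ falsifies a clause $B_i(\Lambda)\to h$, where expert $i$ is qualified and $h\in H\cap q$. Hence $g$ is a Horn sentence. □

On the sentence used for the $\Omega(m)$ lower bound of [6, Theorem 16], the hypotheses in (b) have the restricted form that theorem requires. The linear dependence on $m$ in (b) is therefore optimal for hypotheses of that form.

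## 6 Revising Horn Sentences in the General Revision Model

To handle additions, we only need to change the predictor and the set of possible heads.

**Theorem 14** *In the general model, Horn sentences can be revised in deterministic polynomial time with $O(k(e\log n+k\log m))$ queries, and hence with $O(e^2\log(mn))$ queries. The hypotheses are threshold circuits.*

**Proof.** We use experts $0,1,\dots,m$, each a copy of Winnow with its own weights on the variables. Put $B_0=\emptyset$ and $B_i=\mathrm{body}(C_i)$ for $i\ge1$. Expert $i$ starts with weight 1 on each variable of $B_i$ and weight $1/n$ on every other variable. It predicts 1 on $z$ if the variables outside $z$ have total weight less than 1. When it errs on a 1-entry, it sets those weights to zero. When it errs on a 0-entry, it doubles them.

Let $C\in N$ come from $C_i$, where $i=0$ if $C$ is a created clause. Put $B=\mathrm{body}(C)$, $A=B\setminus B_i$ and $D=B_i\setminus B$, so that $|A|+|D|\le e_C$. Consider expert $i$ on a log truthful for $C$. The weights of the variables in $B$ never decrease.

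An error on a 0-entry doubles the weight of a variable of $B$ whose weight was below 1. That variable must lie in $A$. So there are at most $|A|\lceil\log n\rceil$ such errors.

The total weight outside $B$ starts at no more than $|D|+1$. It grows by less than 1 at each error on a 0-entry, and drops by at least 1 at each error on a 1-entry. Expert $i$ thus makes at most $|D|+1+2|A|\lceil\log n\rceil$ errors in all.

Combine the experts by weighted majority. As in Lemma 7, the resulting predictor has bounds $M_1(C)=O(e_C\log n+\log m)$ and $M_0=O(e\log n+\log m)$. Now apply Lemma 12 with $H=X\cup\{\mathbf F\}$ and $w_0=1/(n+1)$, noting that $k\lambda=O(e\log n)$. □

## 7 Concluding Remarks

Revising a Horn sentence under deletions has query complexity $\Theta(e\log m)$, and a logarithmic dependence on $m$ can be achieved in polynomial time.

Two computational questions remain open. The first is whether polynomial time and Horn hypotheses are compatible with a number of queries polynomial in $e$ and $\log m$. The algorithm of Theorem 13(a) ends with an exact circuit for the target, and we do not know how to convert that circuit efficiently into a Horn sentence. The second is whether a polynomial-time algorithm can avoid the extra factor $k$, which here comes chiefly from searching the list of records.
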